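\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}

\title{Stable patterns via diffusion design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which patterns a scalar reaction-diffusion equation with two linearly stable extreme states can sustain when only its time-independent, isotropic diffusivity is designed, with no bound on the contrast. In an insulated smooth domain of dimension $d\ge2$, a pattern is an $L^2$ limit of stable steady-states if and only if its distribution of values satisfies a flux condition and an explicit one-dimensional Hardy inequality.

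For $d\ge3$ we also characterise the finite families of patterns that can be approximated by steady-states of one common medium, either stable or with prescribed bounds on their Morse indices. In the plane this criterion is exact for two patterns and fails for ten. The same conditions describe the limiting distributions of values when the diffusivity is constant and the domain varies.

When boundary controls are added, we identify the closure of the set of steady-states on an interval, for nonlinearities with simple zeros. For $d\ge2$ every pattern is then a limit of globally stable steady-states.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation and main results}
In many reaction-diffusion processes the reaction is dictated by chemistry or biology, while the medium can be shaped. In this article we determine which spatial patterns such a medium can be made to hold. We consider
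\begin{equation}\label{eq}
\begin{cases}
\partial_t m-\dv(\mu(x)\nabla m)=f(m)&\quad (x,t)\in\Omega\times(0,\infty),\\
\mu\,\partial_n m=0&\quad (x,t)\in\partial\Omega\times(0,\infty),\\
-1\le m\le1,
\end{cases}
\end{equation}
where $\Omega\subset\R^d$ is open, bounded, connected and smooth. The design variable is the \emph{diffusivity}, a scalar function $\mu\in L^\infty(\Omega)$ with positive essential infimum. No a priori bound is imposed on $\mu$ or $1/\mu$. The nonlinearity is fixed and satisfies
\begin{equation}\label{H}
f\in C^1([-1,1]),\qquad f(\pm1)=0,\qquad f'(\pm1)<0.
\end{equation}
This covers bistable nonlinearities, balanced or not, and multistable ones.

A \emph{pattern} is a measurable function $v:\Omega\to[-1,1]$, and limits of patterns are taken in $L^2(\Omega)$. The \emph{index} of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. The index of a steady-state $m\in H^1(\Omega)$ is that of
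\begin{equation}\label{second}
\varphi\mapsto\int_\Omega\mu|\nabla\varphi|^2-f'(m)\varphi^2\,dx,\qquad\varphi\in H^1(\Omega).
\end{equation}
We call $m$ \emph{stable} if its index is zero, and \emph{hyperbolic} if \eqref{second} is nondegenerate. A steady-state with both properties attracts uniformly small perturbations exponentially.

Ruiz-Balet and Zuazua \cite{RZ} studied the one-dimensional equation with a balanced bistable nonlinearity, using the diffusivity and the Dirichlet data as controls. They showed that every steady-state can be approached along a constrained trajectory. This leads to the problem of describing the set of steady-states. They proved that its closure contains certain step functions of alternating sign, and observed that it contains more. Higher dimensions and other nonlinearities were left open. If a pattern is to survive once the active control stops, it must in addition be stable. We are led to three questions.
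\begin{enumerate}
\item Which patterns are limits of steady-states?
\item Which patterns are limits of stable steady-states?
\item Which families of patterns can be stable in one and the same medium?
\end{enumerate}

Theorem \ref{T1} answers the first two for $d\ge2$. The geometry of the pattern and of the domain plays no role. Everything is decided by a Sturm--Liouville form built from the distribution of values of the pattern. For the Allen--Cahn nonlinearity we deduce, for instance, that a limit of stable steady-states can equal the unstable value $0$ on a fraction $(3-\sqrt3)/6\approx21\%$ of the volume, and on no larger fraction.

Theorem \ref{T2}, our main result, answers the third question for any finite family if $d\ge3$, and for pairs if $d=2$. The reaction is read as a force acting in the space of values, and this force has to be supported by a stable web under tension. Theorem \ref{T3} shows that some families can be stored in space but not in the plane.

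Theorem \ref{T4} transfers the characterisation to constant diffusivity and variable domains. Theorems \ref{T5} and \ref{T6} concern the boundary-controlled model of \cite{RZ}. They give the closure of its steady-states for $d=1$, when the zeros of $f$ are simple, and for $d\ge2$.

\subsection{Applications and earlier work}
When $\mu$ is constant and $\Omega$ is convex, all stable steady-states are constant \cite{CH,Mat}; see \cite{Nor} for more recent criteria of this kind. Stable patterns do occur in dumbbell-shaped domains \cite{Mat,HV,KS} and for suitable variable diffusivities \cite{Yan,FH,dN}. They model, for example, populations in fragmented habitats and magnetic walls pinned by defects. These works give conditions under which stable patterns exist or do not exist. To our knowledge, the set of all stable patterns had not been described, nor had the families that can coexist.

Several ingredients of our proofs have a history.
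\begin{itemize}
\item Testing both the equation and the stability inequality with functions of the solution is a classical source of a priori estimates \cite{CR}. We prove that, for $d\ge2$, the resulting inequalities are the only constraints on a single pattern.
\item The reduction of dumbbell domains and high-contrast media to finite networks is well known \cite{HV,CdV,Mor,CP}. In dimension three, Camar-Eddine and Seppecher \cite{CS} proved that every Dirichlet form vanishing on constants is a limit of isotropic diffusions in the sense of Mosco \cite{Mos}. This is the closest general result. It is linear, and Mosco convergence alone preserves neither steady-states nor their stability.
\item Positive stresses, their duality with monotone vector fields, and the joining of cables that cross in the plane appear in \cite{CW,BMMS}.
\end{itemize}
The new steps are the passage from a family of steady-states to a stress in the space of values, the discretisation of that stress without increase of the index, and a correction by small reservoirs near $\pm1$. The last step makes approximate equilibria exact and hyperbolic. It is the reason why the criteria have no undecided borderline case.

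\subsection{Structure}
The paper is organised as follows.
\begin{enumerate}
\item Section \ref{Core} explains the mechanism and states the results.
\item Section \ref{Proofs} contains the proofs.
\item Section \ref{Open} lists some open problems.
\end{enumerate}

\section{Core phenomena and main results}\label{Core}
Assumption \eqref{H} is in force unless otherwise stated.

\subsection{One pattern and its histogram}
The \emph{histogram} of a function $v$ on $\Omega$ is the probability measure $\nu(E)=|\{v\in E\}|/|\Omega|$. For a pattern we set
\begin{equation}\label{JQ}
J(s)=\int_{(s,1]}f\,d\nu,\qquad
Q(\psi)=\int_{-1}^1J\,\psi'^2\,ds-\int f'\psi^2\,d\nu,\qquad\psi\in C^1([-1,1]).
\end{equation}
Suppose that $v$ is a steady-state. What the reaction produces in $\{v>s\}$ must leave through the level set $\{v=s\}$, so $|\Omega|J(s)$ is the flux through that set. By the coarea formula, $|\Omega|Q(\psi)$ is the value of \eqref{second} at $\varphi=\psi(v)$. The diffusivity has disappeared from both quantities. They therefore give obstructions that no design can remove, and there are no others.

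\begin{theorem}[Patterns sustained by diffusion]\label{T1}
Let $d\ge2$, let $v$ be a pattern and let $k\in\{0,1,\dots,\infty\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are diffusivities $\mu_n$ and steady-states $m_n$ of \eqref{eq}, of index at most $k$, with $m_n\to v$.
\item[(b)] The same holds with $\mu_n\in C^\infty(\overline\Omega)$ and $m_n$ hyperbolic.
\item[(c)] $\int f\,d\nu=0$, $J\ge0$ and $\ind Q\le k$.
\end{enumerate}
In particular, $v$ is a limit of stable hyperbolic steady-states if and only if $\int f\,d\nu=0$, $J\ge0$ and
\begin{equation}\label{hardy}
\int f'\psi^2\,d\nu\le\int_{-1}^1J\,\psi'^2\,ds\qquad\text{for all }\psi\in C^1([-1,1]).
\end{equation}
\end{theorem}

\begin{remark}\label{R1}
The case $k=\infty$ gives the closure of all steady-states. If $f$ has a single zero in $(-1,1)$, then $J\ge0$ follows from $\int f\,d\nu=0$, and this closure is $\{v:\int_\Omega f(v)=0\}$. The case $k=0$ shows that every rearrangement of a stable steady-state is a limit of stable steady-states, also when $\Omega$ is a ball.
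\end{remark}

The criterion yields sharp constants.

\begin{corollary}\label{C1}
Let $d\ge2$ and $f(s)=s-s^3$.
\begin{enumerate}
\item Every pattern with $\int_\Omega f(v)=0$ is a limit of hyperbolic steady-states of index at most one.
\item If $v$ is a limit of stable steady-states, then $|\{v=0\}|\le\frac{3-\sqrt3}{6}|\Omega|$. Equality is attained by such a limit with values $0$ and $\pm3^{-1/4}$.
\end{enumerate}
\end{corollary}

\subsection{Several patterns in one medium}
Let $v=(v_1,\dots,v_N)$ be a family of patterns. Its histogram $\nu$ is a measure on the cube $K=[-1,1]^N$. Put $\ff(y)=(f(y_1),\dots,f(y_N))$. A \emph{stress} for $\nu$ is a finite measure $\sigma$ on $K$, with values in the symmetric positive semidefinite matrices, such that
\begin{equation}\label{stress}
\int_K D\Psi:d\sigma=\int_K\Psi\cdot\ff\,d\nu\qquad\text{for all }\Psi\in C^1(K;\R^N).
\end{equation}
Thus $-\dv\sigma=\ff\nu$, which is the equilibrium equation of a web of cables under the load $\ff\nu$. To a stress we associate the forms
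\begin{equation}\label{Qj}
Q_j(\psi)=\int_K\nabla\psi\otimes\nabla\psi:d\sigma-\int_Kf'(y_j)\psi^2\,d\nu,\qquad\psi\in C^1(K).
\end{equation}

\begin{theorem}[Families sustained by one medium]\label{T2}
Assume that $d\ge3$, or that $d=2$ and $N\le2$. Let $k_1,\dots,k_N\in\{0,1,\dots,\infty\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are diffusivities $\mu_n$, each having steady-states $m_{n,1},\dots,m_{n,N}$, such that $m_{n,j}$ has index at most $k_j$ and $m_{n,j}\to v_j$ for every $j$.
\item[(b)] The same holds with $\mu_n\in C^\infty(\overline\Omega)$ and all $m_{n,j}$ hyperbolic.
\item[(c)] The histogram $\nu$ has a stress with $\ind Q_j\le k_j$ for every $j$.
\end{enumerate}
In the stable case $k_1=\dots=k_N=0$, they are also equivalent to the following condition.
\begin{enumerate}
\item[(d)] For every $\Psi\in C^1(K;\R^N)$ and every finite collection of functions $\psi_i\in C^1(K)$ and indices $j_i$ such that $\xi\cdot D\Psi\,\xi\ge\sum_i(\xi\cdot\nabla\psi_i)^2$ on $K$ for all $\xi\in\R^N$,
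\[
\int_\Omega\Psi(v)\cdot\ff(v)\,dx\ge\sum_i\int_\Omega f'(v_{j_i})\,\psi_i(v)^2\,dx .
\]
\end{enumerate}
\end{theorem}

Coexistence is a real constraint. For example, rotation fields in \eqref{stress} give the balance of torques $\int_\Omega v_if(v_j)=\int_\Omega v_jf(v_i)$.

The proof builds a copy of the web inside $\Omega$. A web in $\R^N$ can be made planar when $N\le2$, and any graph can be drawn in $\Omega$ when $d\ge3$. Some restriction in the plane is unavoidable.

\begin{theorem}[A planar obstruction]\label{T3}
Let $d=2$. There is a family of ten patterns that satisfies condition \textup{(c)} of Theorem \ref{T2} with all $k_j=0$, but does not satisfy \textup{(a)}, even with all $k_j=\infty$.
\end{theorem}

\subsection{A model variant: constant diffusivity}
One may keep $\mu\equiv1$ and design the domain instead. Solutions on different domains can still be compared through their histograms.

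\begin{theorem}\label{T4}
Let $d$, $N$ and $k_j$ be as in Theorem \ref{T2}. A probability measure $\nu$ on $K$ satisfies \textup{(c)} if and only if it is a weak limit of histograms of families $(m_1,\dots,m_N)$, each defined on some bounded connected Lipschitz domain $\Omega'\subset\R^d$, where $m_j$ has index at most $k_j$ and solves
\[
-\Delta m_j=f(m_j)\ \text{ in }\Omega',\qquad\partial_nm_j=0\ \text{ on }\partial\Omega',\qquad|m_j|\le1 .
\]
\end{theorem}

So condition (c) of Theorem \ref{T1} with $k=0$ is exactly what remains of the theorem of \cite{CH,Mat}, at the level of histograms, when convexity is dropped. The constant in Corollary \ref{C1} is sharp in this setting too.

\subsection{Boundary control}
We now replace the Neumann condition by $m=\beta$ on $\partial\Omega$, where $\beta$ is a second control with values in $[-1,1]$. Let $\mathcal S$ be the set of steady-states with values in $[-1,1]$ obtained as $\mu$ and $\beta$ vary.

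\begin{theorem}[One space dimension]\label{T5}
Let $\Omega=(0,1)$ and assume that the zeros of $f$ are simple. A pattern $v$ lies in the closure of $\mathcal S$ if and only if, for some $c\in\R$, the function
\[
p(x)=c-\int_0^xf(v)
\]
has the following property: up to a null set, $v$ is nondecreasing on every interval where $p>0$ and nonincreasing on every interval where $p<0$.
\end{theorem}

The step functions of \cite[Theorem 2]{RZ} have this property, with $p$ vanishing at every second node. In higher dimensions the constraint disappears, and one medium serves for a whole compact set of targets.

\begin{theorem}[Several space dimensions]\label{T6}
Let $d\ge2$, and assume only that $f\in C^1([-1,1])$ and $f(-1)\ge0\ge f(1)$. Let $\mathcal K$ be an $L^2$-compact set of patterns and let $\eps,\lambda>0$. There is a smooth diffusivity with the following property. For every $v\in\mathcal K$ there are a time-independent Lipschitz control $\beta$ and a corresponding steady-state $\overline m$ such that $\|\overline m-v\|_{L^2}\le\eps$ and
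\[
\|m(t)-\overline m\|_{L^2}\le e^{-\lambda t}\|m(0)-\overline m\|_{L^2}
\]
for every solution with boundary value $\beta$ and $|m(0)|\le1$.
\end{theorem}

This includes monostable nonlinearities, for which an obstruction was noted in the one-dimensional setting of \cite[Section 4]{RZ}.

\section{Proofs}\label{Proofs}
We extend $f$ to a $C^1$ function on $\R$, bounded together with $f'$, such that $sf(s)<0$ for $|s|>1$. We shall often use the following fact about quadratic forms:
\begin{equation}\label{comp}
\text{if $T$ is linear and $q'(Tu)\le q(u)$ for all $u$, then }\ind q\le\ind q'.
\end{equation}

\subsection{Preliminary results: from stresses to networks}
A \emph{network} is a finite set of nodes $a$, with masses $w_a>0$, positions $y_a\in K$ and conductances $g_{ab}=g_{ba}\ge0$. Its edges are the pairs with $g_{ab}>0$. We define
\[
G(u)=\sum_{\{a,b\}}g_{ab}(u_a-u_b)^2,\qquad
q_j^\eps(u)=G(u)+\sum_aw_a\big(\eps-f'(y_{a,j})\big)u_a^2,
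\]
and the residuals
\[
r_a=w_a\ff(y_a)+\sum_bg_{ab}(y_b-y_a)\in\R^N .
\]
When all residuals vanish, each coordinate $(y_{a,j})_a$ is an equilibrium of the discrete version of \eqref{eq}, with second variation $q_j^0$.

In this subsection $\nu$ is a probability measure on $K$ satisfying condition (c) of Theorem \ref{T2}. Fix a metric for the weak convergence of positive measures on $K$. An \emph{$\eps$-network} is a network such that
\[
\dist\Big(\sum_aw_a\delta_{y_a},\nu\Big)\le\eps,\qquad\sum_a|r_a|\le\eps,\qquad\ind q_j^\eps\le k_j\ \text{ for all }j .
\]

\begin{lemma}\label{L1}
There is an $\eps$-network with distinct positions for every $\eps>0$.
\end{lemma}

\begin{proof}
The stress may be singular, so we first replace it by its Yosida approximation. Let $\E_\sigma(\phi)=\int\nabla\phi\otimes\nabla\phi:d\sigma$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(\nu)$. For $\tau>0$, let $\mathcal H$ be the Hilbert completion of $C^1(K)$, modulo null elements, for $\|\phi\|_{\mathcal H}^2=\|\phi\|^2+\tau\E_\sigma(\phi)$. Let $\iota:\mathcal H\to L^2(\nu)$ be the canonical map, which need not be injective. Put $R=\iota\iota^*$, so that $0\le R\le I$. For $u\in L^2(\nu)$ and $\phi\in\mathcal H$,
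\begin{equation}\label{yos}
\tau\E_\sigma(\phi)+\|\iota\phi-u\|^2=\|\phi-\iota^*u\|_{\mathcal H}^2+\langle u-Ru,u\rangle .
\end{equation}
The operator $R$ has three further properties.
\begin{itemize}
\item It preserves positivity. By \eqref{yos}, every minimising sequence in $C^1(K)$ for the left-hand side tends to $Ru$ in $L^2(\nu)$. If $u\ge0$, composing with smooth, nonnegative, $1$-Lipschitz approximations of $s\mapsto s^+$ gives a nonnegative minimising sequence.
\item $R\to I$ strongly as $\tau\to0$. Indeed $\|u-Ru\|^2\le\langle u-Ru,u\rangle$, and this tends to zero by \eqref{yos} and the density of $C^1(K)$ in $L^2(\nu)$.
\item $R1=1$ and $R(y_j+\tau f(y_j))=y_j$. The second identity is \eqref{stress} with $\Psi=\phi e_j$.
\end{itemize}
Set $L=(I-R)/\tau$. Then $L1=0$ and $Ly_j=Rf(y_j)$.

Split $K$ into finitely many Borel sets $K_a$ of diameter at most $h$, and discard the $\nu$-null ones. Choose $y_a\in K_a$ and put
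\[
w_a=\nu(K_a),\qquad g_{ab}=\tau^{-1}\langle R\one_{K_a},\one_{K_b}\rangle\ge0\quad(a\ne b).
\]
For $u=\sum u_a\one_{K_a}$ we have $\langle Lu,u\rangle=G(u)$. With $\bar y=\sum y_a\one_{K_a}$ we have $r_a=\int_{K_a}(\ff(\bar y)-L\bar y)\,d\nu$. Since $L$ is bounded,
\[
\limsup_{h\to0}\sum_a|r_a|\le\|\ff-R\ff\|_{L^1(\nu)} .
\]
The first two requirements therefore hold if $\tau$, and then $h$, are small.

For the third, let $c=f'(y_j)$ and assume $\tau\|f'\|_\infty<1$. For all real $\phi$ and $u$,
\[
c\phi^2+\tau^{-1}(\phi-u)^2\ge\frac{c}{1+\tau c}u^2 .
\]
The form $Q_j$ extends continuously to $\mathcal H$, with the same index by density. Taking $\phi=\iota^*u$ and using \eqref{yos}, we get
\[
Q_j(\iota^*u)\le\langle Lu,u\rangle-\int\frac{c}{1+\tau c}u^2\,d\nu\le q_j^\eps(u)
\]
for all step functions $u$ as above, once $\tau$ and $h$ are small. We conclude by \eqref{comp}.
\end{proof}

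\begin{lemma}\label{L2}
If $N\le2$, there is an $\eps$-network with planar graph for every $\eps>0$.
\end{lemma}

\begin{proof}
Take the network of Lemma \ref{L1} and draw each edge as the segment $[y_a,y_b]\subset\R^N$. Add a new node at each crossing of two non-collinear segments that is not already a node. Subdivide every segment at all the nodes lying on it. A piece that makes up a fraction $\theta$ of the edge $ab$ receives the conductance $g_{ab}/\theta$. Coincident pieces are merged and their conductances added. The resulting graph is planar.

Each piece of $ab$ pulls its endpoints with the forces $\pm g_{ab}(y_b-y_a)$. Hence the old residuals are unchanged, and the pulls cancel at the new nodes. Let $G'$ be the new energy and $Tu$ the restriction of $u$ to the old nodes. The Cauchy--Schwarz inequality along each segment gives $G'(u)\ge G(Tu)$. The form
\[
G'(u)-G(Tu)+\eps\sum_{a\text{ old}}w_au_a^2
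\]
is positive definite: if it vanishes, then $Tu=0$, so $G'(u)=0$ and $u=0$. If the new nodes are given small enough masses, the new form $q_j^{2\eps}(u)$ therefore dominates the old form $q_j^\eps(Tu)$. The new masses and residuals are also small, so we have a $2\eps$-network.
\end{proof}

\begin{lemma}[Correction by reservoirs]\label{L3}
There is a sequence of networks of total mass one such that $\sum w_a\delta_{y_a}\to\nu$ weakly, all residuals vanish, and each $q_j^0$ is nondegenerate with index at most $k_j$. If $N\le2$, their graphs can be taken planar.
\end{lemma}

\begin{proof}
\emph{Step 1: the reservoirs.} Choose $\rho\in(0,1)$ and $\lambda_0>0$ such that $f'(s)\le-\lambda_0$ for $1-\rho\le|s|\le1$, and put $\kappa=\lambda_0\rho/3$. For $s\in[-1,1]$, the equation
\[
f(z)=\kappa(z-s)
\]
has a solution $z^+(s)\in[1-\rho,1]$ and a solution $z^-(s)\in[-1,-1+\rho]$, by the intermediate value theorem. From $\kappa(z^+-s)=f(z^+)\ge\kappa(1-z^+)$ we get $z^+-s\ge(1-s)/2$. Likewise $s-z^-\ge(1+s)/2$. For $y\in K$, the box $B(y)=\prod_j[z^-(y_j),z^+(y_j)]$ thus contains $y+\frac12(K-y)$.

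Consider a node $a$ at position $y$. For each corner $z$ of $B(y)$, attach to $a$ a leaf with position $z$, conductance $\gamma_z\ge0$ and mass $\gamma_z/\kappa$, omitting it if $\gamma_z=0$. Each leaf has zero residual. Let $t=\sum_z\gamma_z$. For given $t$, the pull $\sum_z\gamma_z(z-y)$ exerted on $a$ can be any vector of $\frac t2(K-y)$. Since $-f'(z_j)\ge\kappa$, the leaves contribute to $q_j^0$ at least
\begin{equation}\label{gain}
\sum_z\gamma_z\big[(u_z-u_a)^2+u_z^2\big]\ge\frac t2\,u_a^2 .
\end{equation}

\emph{Step 2: cancelling the residuals.} Near $\partial K$ the leaves can hardly pull outwards, so we first move the nodes inwards. Take an $\eps$-network, planar if $N\le2$, with $\delta=\sqrt\eps\le\rho/2$. Replace $y_a$ by $\tilde y_a=(1-\delta)y_a$. The residual becomes
\[
\tilde r_a=(1-\delta)r_a+w_a\big(e(y_{a,j})\big)_j,\qquad e(s)=f((1-\delta)s)-(1-\delta)f(s).
\]
We have $|e|\le\delta(\|f\|_\infty+\|f'\|_\infty)$. Moreover $e\ge0$ on $[1-\rho/2,1]$, because $f$ is nonnegative and decreasing on $[1-\rho,1]$. Similarly $e\le0$ on $[-1,-1+\rho/2]$. Hence
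\[
-\big(e(y_{a,j})\big)_j\in C_0\delta\,(K-\tilde y_a),
\]
where $C_0\ge1$ depends only on $f$. Let $\omega$ be the modulus of continuity of $f'$ on $[-1,1]$. The convex set $K-\tilde y_a$ contains $[-\delta,\delta]^N$, so
\[
-\tilde r_a\in\frac{t_a}{2}(K-\tilde y_a),\qquad\text{where}\quad\frac{t_a}2=\big(C_0\delta+\omega(\delta)\big)w_a+\frac{|r_a|}{\delta}.
\]
Attach to each node leaves of total conductance $t_a$ and pull $-\tilde r_a$. All residuals now vanish. The added mass is $O(\delta+\omega(\delta))$. By \eqref{gain} and $t_a/2\ge(\eps+\omega(\delta))w_a$, the new form $q_j^0(u)$ dominates the old form $q_j^\eps(Tu)$, where $T$ is the restriction to the old nodes. Its index is therefore at most $k_j$.

\emph{Step 3: nondegeneracy.} Attach to each old node a second set of leaves, with zero pull, fixed proportions and total conductance $t'>0$. The residuals and the index bounds are preserved. The block of $q_j^0$ belonging to the leaves is positive definite. Its Schur complement has the form $M_j+t'\Theta_j$, with $M_j$ and $\Theta_j$ independent of $t'$ and $\Theta_j$ diagonal and positive. It is invertible for all but finitely many $t'$. Choose $t'$ so that this holds for every $j$ and the added mass is at most $\eps$.

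Finally, divide all masses and conductances by the total mass and let $\eps\to0$. Adding leaves does not affect planarity.
\end{proof}

\subsection{Preliminary results: from networks to media}
We work in $L^2(\mathcal O)$ for a bounded open set $\mathcal O$, and extend functions by zero. We use two kinds of quadratic forms, both equal to $+\infty$ outside their domains:
\begin{itemize}
\item \emph{diffusion forms} $\E(u)=\int_{\Omega'}\mu|\nabla u|^2$ on $H^1(\Omega')$, with $\Omega'\subset\mathcal O$ Lipschitz;
\item \emph{network forms} $\E(\sum u_a\one_{E_a})=G(u)$, where the sets $E_a\subset\mathcal O$ are disjoint and have positive measure.
\end{itemize}
An \emph{equilibrium} of $\E$ is an element $m$ of its domain with $\E(m,\varphi)=\int f(m)\varphi$ for all $\varphi$ in the domain. Testing with $(m-1)^+$ and $(-1-m)^+$ gives $|m|\le1$. Index and hyperbolicity refer to the form $\E(\varphi)-\int f'(m)\varphi^2$.

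We say that $\E_n\to\E$ \emph{compactly} (compare \cite{Mos}) if the following hold.
\begin{enumerate}
\item[(i)] If $\E_n(u_n)+\|u_n\|_{L^2}^2$ is bounded along a subsequence, then along a further subsequence $u_n\to u$ in $L^2$ and $\E(u)\le\liminf\E_n(u_n)$.
\item[(ii)] If $\E(u)<\infty$, there are $u_n\to u$ in $L^2$ with $\E_n(u_n)\to\E(u)$.
\end{enumerate}

\begin{lemma}\label{L4}
Let forms $\E_n$ of either kind converge compactly to a network form $\E$, and let $m$ be a hyperbolic equilibrium of $\E$. For large $n$, the form $\E_n$ has a hyperbolic equilibrium $m_n$ of the same index, and $m_n\to m$ in $L^2$.
\end{lemma}

\begin{proof}
Let $R_nh$ be the minimiser of $\E_n(u)+\|u\|^2-2\langle h,u\rangle$, and define $R_\infty$ in the same way from $\E$. Each $R_n$ is compact, and $R_\infty$ has finite rank. If $h_n\rightharpoonup h$, then (i) and (ii) give convergence of the minimisers, that is, $R_nh_n\to R_\infty h$ strongly. It follows that $R_n\to R_\infty$ in operator norm.

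The equilibria of $\E_n$ are the fixed points of the compact continuous map $u\mapsto R_n(u+f(u))$. These maps converge uniformly on bounded sets. The limit map has finite-dimensional range, on which it is $C^1$ and has $m$ as a nondegenerate fixed point. The Leray--Schauder degree on every small ball around $m$ is therefore $\pm1$, and this yields fixed points $m_n\to m$.

Since $f'(m_n)\to f'(m)$ boundedly and in measure, the forms $\E_n(u)+\int(\|f'\|_\infty-f'(m_n))u^2$ also satisfy (i) and (ii), with the corresponding limit. Their resolvents converge in norm as before. So the eigenvalues of the linearisation at $m_n$ converge to those at $m$, and the remaining ones tend to $+\infty$.
\end{proof}

Consider a cubic grid all of whose faces, of every dimension, are transversal to $\partial\Omega$. By Sard's theorem, almost every translate of a given grid has this property. The \emph{tiles} are the connected components of the intersections of $\Omega$ with the open cubes. They are finitely many Lipschitz domains. Two tiles are \emph{adjacent} if they share a $(d-1)$-dimensional piece of a face.

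\begin{lemma}\label{L5}
Let $d\ge2$ and let $\Gamma$ be a finite graph, planar if $d=2$. Let $(E_a)$ be a partition of $\Omega$ into sets of positive measure, indexed by the nodes of $\Gamma$, and let $\eps>0$. The tiles of some grid can be coloured by the nodes in such a way that:
\begin{enumerate}
\item the tiles of each colour are connected through adjacency;
\item for each edge $ab$, some tile of colour $a$ is adjacent to a tile of colour $b$;
\item the union $\Omega_a$ of the tiles of colour $a$ satisfies $|\Omega_a\triangle E_a|<\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Lebesgue density and Vitali covering theorems, there are finitely many disjoint closed balls $B_i\subset\Omega$, with colours $a(i)$, such that
\[
\sum_a\Big|E_a\triangle\bigcup_{a(i)=a}B_i\Big|<\eps/2 .
\]
Enlarge $\Gamma$ by attaching a leaf $i$ to the node $a(i)$, for each $i$. The enlarged graph embeds in $\Omega$. Homeomorphisms of $\Omega$ act transitively on tuples of distinct points, so we may place the leaf $i$ at the centre of $B_i$. A small ball around this centre meets only the arc that ends there. Expand it onto $B_i$ by a radial homeomorphism supported near $B_i$. Now $B_i$ itself meets the drawing only in that arc, and does not contain its other endpoint.

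Let $T_a$ consist of the node $a$, the balls of colour $a$, the arcs leading to them, and the first third of each edge of $\Gamma$ issuing from $a$. Let $T_{ab}$ be the middle third of the edge $ab$. These sets are compact and connected. They are pairwise disjoint, except that $T_{ab}$ meets $T_a$ and $T_b$. Take the grid so fine that no closed cube meets two disjoint sets among the $T_a$, the $T_{ab}$ and $\partial\Omega$.

The closed cubes that meet a compact connected set are connected through adjacency. Give colour $a$ to those meeting $T_a$. For each edge $ab$, take a shortest chain of adjacent cubes that meet $T_{ab}$ and lead from colour $a$ to colour $b$. Its intermediate cubes are uncoloured, and we give them colour $a$. Finally, colour the remaining tiles one at a time, each with the colour of an adjacent coloured tile. This exhausts the tiles because $\Omega$ is connected. The third property holds because $\Omega_a$ contains the balls of colour $a$, up to a null set.
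\end{proof}

\begin{lemma}\label{L6}
For such a colouring, any network form on the sets $\Omega_a$ with graph $\Gamma$ is a compact limit of diffusion forms on $\Omega$ with smooth diffusivities.
\end{lemma}

\begin{proof}
For each pair $e$ of adjacent tiles, choose a closed $(d-1)$-dimensional disc $D_e$ in the interior of their common face. Call $D_e\times[-\eta,\eta]$ a \emph{window}, the last coordinate being normal to the face. For each edge $ab$, select one window between the colours $a$ and $b$. Let $\Sigma$ be the union of the boundaries of the tiles. For small $\eta$ set
\[
\mu_\eta=\begin{cases}
1/\eta&\text{where }\dist(\cdot,\Sigma)\ge\eta\text{, and on windows within one colour},\\
2\eta g_{ab}/|D_e|&\text{on the window selected for }ab,\\
\eta^{3/2}&\text{elsewhere}.
\end{cases}
\]

To prove (i), we use the weighted Poincar\'e inequality of \cite{BS}: on a bounded Lipschitz domain $T$,
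\[
\|u-\bar u_T\|_{L^2(T)}^2\le C\int_T\dist(x,\partial T)^2|\nabla u|^2\,dx,
\]
where $\bar u_T$ is the mean of $u$. Since $\dist(\cdot,\Sigma)^2\le C\eta^{1/2}\mu_\eta$, a sequence $u_\eta$ with bounded norms and energies converges in $L^2$, along a subsequence, to a constant $u_T$ on each tile $T$.

For a fixed small $l$, we have $\mu_\eta=1/\eta$ on $D_e\times[\eta,l]$. There $\int|\nabla u_\eta|^2=O(\eta)$, so the mean of $u_\eta$ over $D_e\times\{\eta\}$ tends to the constant of the tile on that side. The same holds on the other side. By Cauchy--Schwarz, the energy in the window is at least $\mu_\eta|D_e|/(2\eta)$ times the squared difference of these two means. Within one colour this factor tends to infinity, so the constants agree on all tiles of that colour. On the window selected for $ab$ the factor equals $g_{ab}$. This proves (i).

To prove (ii), let $s_T$ be the signed distance to $\partial T$, positive inside. Let $\chi_T$ be the truncation of $\frac12+s_T/(2\eta)$ to $[0,1]$. For a step function $u$ on the sets $\Omega_a$, put
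\begin{equation}\label{recovery}
u_\eta=\sum_Tu_T\chi_T\Big/\sum_T\chi_T .
\end{equation}
The denominator is at least $1/2$. The function $u_\eta$ equals $u$ where $\dist(\cdot,\Sigma)\ge\eta$, and it is affine across each window. The windows contribute exactly $G(u)$ to the energy. The remaining set has measure $O(\eta)$ and $|\nabla u_\eta|\le C/\eta$, so it contributes $O(\eta^{1/2})$.

Finally, $\mu_\eta$ has an upper semicontinuous representative. Hence there is a smooth $\tilde\mu_\eta\ge\mu_\eta$ with $\int(\tilde\mu_\eta-\mu_\eta)\le\eta^3$. This replacement preserves (i), and it changes the energy of \eqref{recovery} by $O(\eta)$.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
We begin with Theorem \ref{T2}. Clearly (b) implies (a).

\emph{(a) implies (c).} Let $\nu_n$ be the histogram of $m_n=(m_{n,1},\dots,m_{n,N})$. Let $\sigma_n$ be the image under $m_n$ of the positive semidefinite measure
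\[
|\Omega|^{-1}\mu_n\,(\nabla m_{n,i}\cdot\nabla m_{n,j})_{i,j}\,dx .
\]
Test the equation of $m_{n,j}$ with $\Psi_j(m_n)$ and sum over $j$. This shows that $\sigma_n$ is a stress for $\nu_n$. The choice $\Psi(y)=y$ bounds the total trace of $\sigma_n$ by $N\|f\|_\infty$. A subsequence therefore converges weakly to a stress for $\nu$.

The forms \eqref{Qj} of $(\nu_n,\sigma_n)$ converge pointwise to $Q_j$. Their value at $\psi$ is $|\Omega|^{-1}$ times the second variation at $m_{n,j}$ in the direction $\psi(m_n)$, so by \eqref{comp} their index is at most $k_j$. Negative definiteness on a finite-dimensional space is an open condition, so $\ind Q_j\le k_j$. This argument works in every dimension, and also when the domain depends on $n$.

\emph{(c) implies (b).} Take the networks of Lemma \ref{L3}. There are partitions $(E_a)$ of $\Omega$ with $|E_a|=w_a|\Omega|$ such that $\sum y_a\one_{E_a}\to v$ in $L^2$. To see this, split $K$ into finitely many sets of small diameter whose relative boundaries are $\nu$-null. The network mass in each set converges to its $\nu$-measure. After a modification of small measure, its preimage under $v$ can therefore be divided among the nodes that the set contains.

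Fix one of these networks and multiply its conductances by $|\Omega|$. The $N$ components of $\sum y_a\one_{E_a}$ are hyperbolic equilibria of the network form on $(E_a)$, with indices at most $k_j$. Apply Lemma \ref{L5} with $\eps\to0$. The network forms on $(\Omega_a)$ with the same conductances converge compactly to the form on $(E_a)$. By Lemma \ref{L4}, the $N$ equilibria persist for small $\eps$. Fix such an $\eps$. By Lemmas \ref{L6} and \ref{L4}, they persist, simultaneously, for a smooth diffusivity. Each step changes them arbitrarily little in $L^2$, and preserves hyperbolicity and the indices. This gives (b).

\emph{(c) and (d) are equivalent when all $k_j=0$.} If (c) holds, integrate the pointwise inequality in (d) against $\sigma$, and use \eqref{stress} and $Q_j\ge0$. Conversely, assume (d). For a continuous symmetric matrix field $S$ on $K$, let $P(S)$ be the infimum of
\[
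\int\Psi\cdot\ff\,d\nu-\sum_i\int f'(y_{j_i})\psi_i^2\,d\nu
\]
over all $\Psi,\psi_i,j_i$ with $\operatorname{sym}D\Psi-\sum_i\nabla\psi_i\otimes\nabla\psi_i\ge S$. The choice $\Psi(y)=Cy$ shows that $P<+\infty$. The functional $P$ is subadditive and positively homogeneous, and $P(0)=0$ by (d). Hence it is finite, and the Hahn--Banach theorem gives a linear functional $\sigma\le P$.

Since $P(S)\le0$ for $S\le0$, the functional $\sigma$ is positive, and so it is a positive semidefinite measure. The choices $S=\pm\operatorname{sym}D\Psi$ give \eqref{stress}. The choice $S=-\nabla\psi\otimes\nabla\psi$ gives $Q_j(\psi)\ge0$. Theorem \ref{T2} is proved.

For $N=1$, Fubini's theorem gives
\begin{equation}\label{fub}
\int\Psi f\,d\nu=\Psi(-1)\int f\,d\nu+\int_{-1}^1J\,\Psi'\,ds .
\end{equation}
A stress therefore exists exactly when $\int f\,d\nu=0$ and $J\ge0$, and it is then $\sigma=J\,ds$. Theorem \ref{T1} follows.\qed

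\subsection{Proof of Corollary \ref{C1}}
Assume $\int f\,d\nu=0$, so that $J\ge0$ by Remark \ref{R1}. With $\Psi(s)=\int_0^s\psi'^2$, formula \eqref{fub} gives
\[
Q(\psi)=\int(f\Psi-f'\psi^2)\,d\nu .
\]
If $\psi(0)=0$, then $\psi^2\le s\Psi$, and so $f'\psi^2\le(1-s^2)\psi^2\le f\Psi$. Thus $Q\ge0$ on a hyperplane and $\ind Q\le1$. This proves the first claim.

For the second, put $b=3^{-1/4}$, $\alpha=(3-\sqrt3)/(2b)$ and $\psi=1-\alpha|s|$. By approximation, \eqref{hardy} also holds for Lipschitz functions. We have $f\Psi-f'\psi^2=H(|s|)$, where
\[
H(s)=2\alpha^2s^4-6\alpha s^3+3s^2+2\alpha s-1 .
\]
Substitution gives $H(b)=2-\sqrt3$ and $H'(b)=0$. Hence $H-(2-\sqrt3)$ is $(s-b)^2$ times a convex quadratic. This quadratic is negative at $0$ and at $1$, since $H(0)=-1$ and $H(1)=2(1-\alpha)^2<0.06$. Therefore $H\le2-\sqrt3$ on $[0,1]$. With $\nu_0=\nu(\{0\})$, stability gives
\[
0\le-\nu_0+(2-\sqrt3)(1-\nu_0),\qquad\text{that is,}\qquad\nu_0\le\frac{3-\sqrt3}{6}.
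\]

For the extremal value of $\nu_0$, take $\nu=\nu_0\delta_0+\frac{1-\nu_0}2(\delta_b+\delta_{-b})$. Then $J=\frac{1-\nu_0}2f(b)$ on $(-b,b)$, and for every $\psi$,
\begin{align*}
Q(\psi)&\ge\frac{1-\nu_0}2\sum_\pm\Big[(1-b^2)\big(\psi(\pm b)-\psi(0)\big)^2+(3b^2-1)\psi(\pm b)^2\Big]-\nu_0\psi(0)^2\\
&\ge\Big[(1-\nu_0)\frac{(1-b^2)(3b^2-1)}{2b^2}-\nu_0\Big]\psi(0)^2 .
\end{align*}
The last fraction equals $2-\sqrt3$, so $Q\ge0$ and Theorem \ref{T1} applies.\qed

\subsection{Proof of Theorem \ref{T3}}
After a dilation we may assume $|\Omega|=10$. Split $\Omega$ into sets $E_a$ of measure one, indexed by the nodes of the complete bipartite graph with two sides $A$ and $B$ of five nodes each. Give all its edges the conductance $g$.

For $g=0$, the ten functions $2\one_{E_a}-1$ are stable hyperbolic equilibria, and they form a basis of the step functions on $(E_a)$. By Lemma \ref{L4}, for a fixed small $g>0$ there are equilibria $v_1,\dots,v_{10}$ with the same properties. Their histogram satisfies (c) with all $k_j=0$. Indeed, Lemmas \ref{L4}--\ref{L6} realise this network in a three-dimensional ball, and (a) implies (c).

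Suppose that (a) holds in the planar domain $\Omega$. We shall extract from the medium a planar graph whose edges carry too much weight. We omit the index $n$.

\emph{Step 1: reduction.} Fixed linear combinations of the steady-states give uniformly bounded functions $u_a$, satisfying the Neumann condition, such that in $L^2$
\begin{equation}\label{ua}
u_a\to\one_{E_a},\qquad h_a:=-\dv(\mu\nabla u_a)\to g\Big(5\,\one_{E_a}-\sum_{b\sim a}\one_{E_b}\Big).
\end{equation}
Only these properties will be used. We may assume that $\mu$ and $u_a$ are smooth. Indeed, for fixed $n$, approximate $\mu$ and $h_a$ by smooth functions, keeping the bounds on $\mu$ and the zero mean of $h_a$. By De Giorgi's estimate, the solutions with the same mean as $u_a$ converge to it uniformly.

Let $\E(u)=\int\mu|\nabla u|^2$, so that $\E(\varphi,u_a)=\int\varphi h_a$. In particular the energies $\E(u_a)$ are bounded. For vector fields, write $X\approx Y$ if $\int\mu|X-Y|^2\to0$.

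\emph{Step 2: the gradients align.} Let $\emptyset\ne A'\subset A$, and let $M$ and $S$ be the maximum and the sum of the $u_a$ with $a\in A'$. They have the same limit in $L^2$. By \eqref{ua}, the three numbers $\E(M,S)$, $\E(S)$ and $\sum_{A'}\E(u_a)$ tend to $5g|A'|$. The last one bounds $\E(M)$. Hence $\nabla M\approx\nabla S$.

For $a\in A$ put
\[
z_a=\max_{A}u_{a'}-\max_{A\setminus\{a\}}u_{a'},\qquad O_a=\{z_a>0\},\qquad U=\sum_Au_{a'} .
\]
The open sets $O_a$ are disjoint, $\nabla z_a=0$ almost everywhere outside $O_a$, and $\nabla z_a\approx\nabla u_a$. Define $z_b$ and $O_b$ for $b\in B$ in the same way. By \eqref{ua}, the sum of all ten functions has vanishing energy. We obtain
\begin{equation}\label{align}
\nabla u_a\approx\nabla z_a\approx\one_{O_a}\nabla U,\qquad\nabla u_b\approx\nabla z_b\approx-\one_{O_b}\nabla U .
\end{equation}
The function $z_a(z_a-U)^2$ tends to zero in $L^2$. Using it as a test function for $U$, and then \eqref{align}, gives $\int_{O_a}\mu(z_a-U)^2|\nabla U|^2\to0$. On $\{U>1/3\}$, the function $\theta_a=z_a/U$ therefore satisfies
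\begin{equation}\label{theta}
\nabla\theta_a\approx0,\qquad\theta_a\nabla u_b\approx-\one_{O_a\cap O_b}\nabla U .
\end{equation}
The same holds with $A$ and $B$ exchanged and $1-U$ in place of $U$.

\emph{Step 3: the flux through a level curve.} By \eqref{theta}, the coarea formula and Sard's theorem, we can choose a regular value $s\in(1/3,2/3)$ of $U$ and of $U|_{\partial\Omega}$, depending on $n$, with the following property. On the curve $\gamma=\{U=s\}$, equipped with the measure $\pi=\mu|\nabla U|\,d\mathcal H^1$,
\[
\int_\gamma\Big|\theta_a\frac{\nabla u_b\cdot\nabla U}{|\nabla U|^2}+\one_{O_a\cap O_b}\Big|\,d\pi\to0
\]
for all $a\in A$ and $b\in B$, and likewise with the sides exchanged.

A \emph{region} of type $a\in A$ is a component of $O_a\cap\{U>s\}$. A region of type $b\in B$ is a component of $O_b\cap\{U<s\}$. All regions are pairwise disjoint. For a region $C$ of type $a$ let $\gamma_C=\gamma\cap O_a\cap\partial C$, and similarly for type $b$. Since $\theta_a$ vanishes on $\partial C\cap\{U>s\}\cap\Omega$, Green's formula on $\{U>s\}$ gives
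\[
\int_C\theta_ah_b=\int_C\mu\nabla\theta_a\cdot\nabla u_b+\int_{\gamma_C}\theta_a\frac{\nabla u_b\cdot\nabla U}{|\nabla U|^2}\,d\pi .
\]
By \eqref{ua}, $\theta_ah_b+g\one_{E_a}$ tends to zero in $L^1(\{U>1/3\})$. Together with \eqref{theta}, this yields
\begin{equation}\label{flux}
\sum_{C\text{ of type }a}\big|\pi(\gamma_C\cap O_b)-g|C\cap E_a|\big|\to0,
\end{equation}
and symmetrically. The regions of type $a$ cover $E_a$ up to a set of vanishing measure. Hence $\pi(\gamma\cap O_a\cap O_b)\to g$.

\emph{Step 4: counting.} Join two regions $C$ and $C'$ from opposite sides when $\gamma_C\cap\gamma_{C'}\ne\emptyset$, and give this edge the weight $\pi(\gamma_C\cap\gamma_{C'})$. The total weight is $\sum_{a,b}\pi(\gamma\cap O_a\cap O_b)$, which tends to $25g$. By \eqref{flux}, every edge at $C$ has weight at most $g|C|+\eps_C$, where $\sum_C\eps_C\to0$.

The regions are disjoint connected open subsets of the plane, and joined regions share a smooth arc. So every finite subgraph is planar and bipartite, and has at most twice as many edges as vertices. By Hall's theorem, each of its edges can be assigned to one of its endpoints, with at most two edges for each vertex. The total weight is therefore at most
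\[
2\sum_C\big(g|C|+\eps_C\big)\le20g+o(1).
\]
This is a contradiction.\qed

\subsection{Proof of Theorem \ref{T4}}
The necessity of (c) was shown in the proof of Theorem \ref{T2}. Conversely, it suffices to approximate a network given by Lemma \ref{L3}. By Lemma \ref{L4} we may add edges of small conductance to make it connected, preserving planarity.

Draw the graph in $\R^d$ with straight edges that do not cross. This is possible by general position if $d\ge3$. If $d=2$ it follows from F\'ary's theorem \cite{Fary} that every simple planar graph has such a drawing. Around each node place a convex polytope $P_a$ such that each incident edge leaves it perpendicularly through the interior of a facet. Multiplying all masses and conductances by one small constant, we may assume that $|P_a|=w_a$, that the polytopes are disjoint, and that they avoid the non-incident edges.

Along each edge, join the two facets by a box of length $l_{ab}$ whose cross-section is a cube of area $\eta g_{ab}l_{ab}$. For small $\eta$, the interior $\Omega_\eta$ of the union is a Lipschitz domain. We claim that the forms $\eta^{-1}\int_{\Omega_\eta}|\nabla u|^2$ converge compactly to the network form on $(P_a)$.

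For (ii), interpolate affinely along the boxes. For (i), a sequence with bounded norms and energies satisfies $\|u-\bar u_a\|_{H^1(P_a)}=O(\eta^{1/2})$, where the means $\bar u_a$ are bounded. The trace maps $H^1(P_a)$ into $L^p(\partial P_a)$ for some $p>2$. So the mean of $u$ over the end of a box attached to $P_a$ is $\bar u_a+O(\eta^{1/2-1/p})$. By Cauchy--Schwarz, the box carries at least the energy $g_{ab}(\bar u_a-\bar u_b)^2+o(1)$, and the mean of $u$ over the box stays bounded. The Poincar\'e constant of the box is bounded, so $\int u^2=O(\eta)$ there. This proves the claim.

Lemma \ref{L4} gives steady-states with the same indices for the constant diffusivity $1/\eta$. Their histograms converge to that of the network, because the volume of the boxes tends to zero. The dilation $x\mapsto\eta^{1/2}x$ makes the diffusivity equal to one and leaves histograms and indices unchanged.\qed

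\subsection{Proof of Theorem \ref{T5}}
Let $m_n\in\mathcal S$ tend to $v$. The fluxes $p_n=\mu_nm_n'$ satisfy $p_n'=-f(m_n)$. If $p_n(0)$ is unbounded, a subsequence of $m_n$ is monotone in a fixed direction. Then so is $v$, and a large $c$ of the right sign works. Otherwise a subsequence of $p_n$ converges uniformly to some $p$. Since $m_n'$ has the sign of $p_n$, the condition follows.

We prove the converse in three steps.

\emph{Step 1: step functions.} Keep finitely many components of $\{p\ne0\}\subset[0,1]$, including any that contain $0$ or $1$, so that the others have small total length. On each discarded component $\int f(v)=0$. Setting $v=1$ there makes $p$ vanish on it and changes $p$ nowhere else.

Outside the kept components we now have $f(v)=0$ almost everywhere. There we approximate $v$ by a step function whose values are zeros of $f$. Divide each kept component into short intervals. On each of them, replace $v$ by a value between its essential bounds at which $f$ equals the mean of $f(v)$. This preserves the monotonicity and the values of $p$ at the nodes.

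We may thus assume that $v=s_i$ on $(x_{i-1},x_i)$ for $i=1,\dots,n$, with $s_i\ne s_{i+1}$ and
\begin{equation}\label{jump}
p(x_i)(s_{i+1}-s_i)\ge0\quad(i<n),\qquad p(x_i)=c-\sum_{j\le i}l_jf(s_j),\qquad l_j=x_j-x_{j-1}.
\end{equation}

\emph{Step 2: strict inequalities.} For $i=n,n-1,\dots,1$, we perturb $(s_i,l_i)$ so that $|s_i|<1$ and, if $i<n$, the inequality at $x_i$ is strict. Changes of length are absorbed by $l_n$. Such a perturbation does not affect $p$ at earlier nodes. If it is small enough, it preserves the signs of the jumps and the strict inequalities already obtained.

Only the case $p(x_i)=0$ needs attention. We must then move $l_if(s_i)$ in the direction of $s_i-s_{i+1}$. If $f(s_i)\ne0$, we change $l_i$. If $s_i$ is an interior zero, it is simple and we change $s_i$. If $s_i=1$, then $s_{i+1}<s_i$, and lowering $s_i$ increases $f(s_i)$, as required. The case $s_i=-1$ is symmetric.

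\emph{Step 3: the diffusivity.} Set
\[
\frac1{\mu_\eta}=\eta+\sum_{i<n}\frac{s_{i+1}-s_i}{\eta\,p(x_i)}\one_{(x_i,x_i+\eta)}>0,
\]
and solve $m_\eta'=p_\eta/\mu_\eta$, $p_\eta'=-f(m_\eta)$ with $m_\eta(0)=s_1$ and $p_\eta(0)=c$. The functions $p_\eta$ are uniformly Lipschitz. Outside the layers $(x_i,x_i+\eta)$ we have $m_\eta'=O(\eta)$. By induction on $i$, $p_\eta(x_i)\to p(x_i)\ne0$, so $m_\eta$ is monotone across the $i$-th layer and changes by $s_{i+1}-s_i+o(1)$. Hence $m_\eta\to v$, and $|m_\eta|<1$ for small $\eta$.\qed

\subsection{Proof of Theorem \ref{T6}}
By compactness there is a finite partition of $\Omega$ such that every $v\in\mathcal K$ is within $\eps/4$ of a step function on it with values in $[-1,1]$. Extend it to a partition of a ball $\mathcal O\supset\overline\Omega$ in which every piece has positive measure outside $\Omega$. Apply Lemma \ref{L5} in $\mathcal O$ to the graph with no edges. If the error there is small, each colour class still has positive measure outside $\Omega$. Moreover, each $v\in\mathcal K$ is within $\eps/2$, in $L^2(\Omega)$, of a step function $u$ on these classes with $|u|\le1$. Let $\E_\eta$ be the forms of Lemma \ref{L6}.

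The first Dirichlet eigenvalue $\lambda_\eta$ of $\E_\eta$ on $\Omega$ tends to infinity. Otherwise, by (i), a subsequence of normalised eigenfunctions would converge to a nonzero step function that vanishes outside $\Omega$, and there is none.

The functions $u_\eta$ of \eqref{recovery} are Lipschitz and take values in $[-1,1]$. They satisfy $u_\eta\to u$ and $\E_\eta(u_\eta)\to0$, uniformly in $u$. Let $\beta$ be the trace of $u_\eta$ on $\partial\Omega$. Since $-1$ is a subsolution and $1$ is a supersolution, there is a steady-state $\overline m$ with boundary value $\beta$ and $|\overline m|\le1$. For $\phi=\overline m-u_\eta\in H_0^1(\Omega)$,
\[
\E_\eta(\phi)=\int_\Omega f(\overline m)\phi-\E_\eta(u_\eta,\phi)\le C+\tfrac12\E_\eta(\phi).
\]
Hence $\|\phi\|_{L^2}^2\le2C/\lambda_\eta\to0$. Finally, solutions starting in $[-1,1]$ remain there, and the energy estimate for $m(t)-\overline m$ gives decay at the rate $\lambda_\eta-\|f'\|_\infty$. It remains to take $\eta$ small.\qed

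\section{Open problems and perspectives}\label{Open}

\noindent\textbf{1. Planar media.} We do not know whether Theorem \ref{T2} holds for $d=2$ and $3\le N\le9$, and we have not tried to optimise the number ten. The proof of Theorem \ref{T3} suggests that the right planar criterion restricts the topology of the web.

\medskip
\noindent\textbf{2. Bounded contrast.} Our diffusivities degenerate as the error tends to zero. Under fixed bounds on $\mu$ and $1/\mu$, the steady-states are bounded in $H^1$ and the geometry of the pattern matters again. It would be useful to know the least contrast needed for a given accuracy.

\medskip
\noindent\textbf{3. Uniform approximation.} The construction connects distant parts of a level set by thin channels, which are invisible in $L^2$ but not in $L^\infty$. For the uniform norm we expect the interval in \eqref{JQ} to be replaced by the graph of connected components of the level sets of the pattern.

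\medskip
\noindent\textbf{4. Stability in one dimension.} Theorem \ref{T5} does not say which limits can be chosen stable. The reservoirs of Lemma \ref{L3} are side branches, and an interval has no room for them.

\medskip
\noindent\textbf{5. Systems.} The stress \eqref{stress} makes sense for any system whose components share one diffusivity. Without a gradient structure, however, stability is not decided by a quadratic form, and we know no substitute for \eqref{Qj}.

\end{document}
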